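# Multiagent Value Iteration for Linear-Quadratic Problems Needs No Stabilizing Initial Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the agent-by-agent value iteration algorithm of Bertsekas, in which one agent at a time revises its part of the policy and the cost estimate is updated after each revision. The existing convergence theory uses contractive Bellman operators, and an initial condition that for a linear system amounts to knowing a stabilizing controller. We ask whether the agents can find such a controller by themselves, even when none of them can stabilize the system alone. We show that they always do. For every stabilizable and detectable linear-quadratic problem, any number of agents, any initial gain, and any positive semidefinite initial cost matrix, the algorithm converges geometrically to the overall optimal solution. Convergence also holds for the optimistic version with evaluation phases of bounded length, and for random agent orders. It can fail when two agents revise simultaneously, even though each such revision is an improvement.

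## 1. Multiagent Problem Formulation

Bertsekas [Ber20] studies dynamic programming problems whose control $u=(u_1,\ldots,u_m)$ is divided among $m\ge2$ agents. His value iteration (VI) algorithm never minimizes over the whole of $u$. It stores a policy along with the cost estimate, and minimizes over one component while the others follow the stored policy. The analysis assumes that every policy has a contractive Bellman operator, and that the initial pair satisfies
$$T_{\mu^0}J^0\le J^0.\tag{1.1}$$
For finite problems in which distinct policies have distinct costs, the limit is a policy that no single agent can improve. Section 5 of [Ber20] suggests linear systems with convex cost as a setting where the limit might be overall optimal. We take up the quadratic case, with neither the contraction assumption nor Eq. (1.1).

*The Linear-Quadratic Case*

The state is $x\in\mathbb R^n$ and the control is $u\in\mathbb R^p$. The next state is $Ax+Bu$, and the cost per stage is
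$$g(x,u)=x'Qx+u'Ru,\qquad Q\ge0,\quad R>0.$$
A prime denotes transposition, and inequalities between symmetric matrices refer to the semidefinite order. The components $u_\ell$ may be vectors. We write $u=\sum_\ell E_\ell u_\ell$, where $[E_1\ \cdots\ E_m]$ is the identity matrix. The matrix $R$ need not be block diagonal. A discount factor $\alpha$ can be accommodated by multiplying $A$ and $B$ by $\sqrt\alpha$.

We identify the function $x'Px$ with the matrix $P\ge0$, and the policy $u=Lx$ with the gain $L$. The gain is *stabilizing* if $A+BL$ is stable, that is, has spectral radius less than 1. Define
$$H(x,u,P)=g(x,u)+(Ax+Bu)'P(Ax+Bu),$$
$$x'(T_LP)x=H(x,Lx,P),\qquad x'(TP)x=\min_uH(x,u,P).$$
The following assumption is in force until Section 5.

**Assumption 1.1: (Stabilizability and Detectability)** The pair $(A,B)$ is stabilizable and the pair $(A,Q^{1/2})$ is detectable.

We use the following classical consequences (see [AnM79], [KSH00]). The Riccati equation $P=TP$ has a unique positive semidefinite solution $P^*$. The optimal cost is $J^*(x)=x'P^*x$. The gain $L^*$ with $T_{L^*}P^*=TP^*$ is optimal and stabilizing.

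*The Question of Initialization*

Policy iteration (PI) must start from a stabilizing gain [Hew71], whereas ordinary VI converges from every $P\ge0$. Does agent-by-agent VI keep this advantage? The analysis of [Ber20] does not apply, because Eq. (1.1) forces the initial gain to be stabilizing.

There is reason for doubt. The stored policy may be unstable, so the iterates can grow. Each agent performs a coordinate descent step on a quadratic with matrix $R+B'PB$, and this matrix can become arbitrarily ill-conditioned as $P$ grows. The costs might therefore grow faster than the policy can adjust. Example 2.1 shows that this happens after a small change in the algorithm. Our main result, Prop. 3.2, shows that it never happens for the algorithm of [Ber20].

The closest earlier work we know is that of Koltai [Kol14], who proves convergence when the agents take turns solving their own infinite horizon problems exactly. Such a method can start only if the first agent can stabilize the system, given the initial gains of the others. This already fails for $A=2I$, $B=Q=R=I$, and zero initial gain. Multiagent PI [Ber19] and sequential PI for linear-quadratic games [HTG26] evaluate policies exactly, so they too need policies of finite cost. A recent analysis of a single-loop actor-critic iteration [SLA26] assumes an inequality of the form (1.1). Stabilizing gains can also be found by adjusting an artificial discount or damping parameter [Lam20], [PUS21], [JBG21]. The algorithm studied here has no such parameter and no stepsize.

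## 2. Agent-by-Agent Value Iteration

A *schedule* is a sequence $\ell_0,\ell_1,\ldots$ in $\{0,1,\ldots,m\}$. If $\ell_t=\ell\ge1$, we call $t$ a *turn* of agent $\ell$. The algorithm starts from any $P_0\ge0$ and any $L_0$. At a turn, agent $\ell$ minimizes $H(x,u,P_t)$ over $u_\ell$, with the other components given by $L_tx$. This yields
$$L_{t+1}=L_t-E_\ell M_{\ell,t}^{-1}E_\ell'\big(RL_t+B'P_t(A+BL_t)\big),\qquad M_{\ell,t}=E_\ell'(R+B'P_tB)E_\ell.\tag{2.1}$$
If $\ell_t=0$, then $L_{t+1}=L_t$. In both cases,
$$P_{t+1}=T_{L_{t+1}}P_t.\tag{2.2}$$
The VI algorithm of [Ber20] corresponds to the *cyclic schedule* $1,\ldots,m,1,\ldots,m,\ldots$, and its $k$th iterate is $(P_{mk},L_{mk})$.

Each revision reduces $H$ or leaves it unchanged, and repeated revisions with $P$ held fixed would converge to the joint minimizer. These two properties do not suffice for convergence.

**Example 2.1: (Simultaneous Revisions Can Diverge)** Let the next state be $2x+u_1+u_2$, and let $g=x^2+u_1^2+u_2^2$. Start with $P_0=100$ and zero gains. Suppose that at every step both agents revise, each using the other's previous gain, and that Eq. (2.2) is then applied. Their common gain satisfies
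$$l_{t+1}=-\theta_t(2+l_t),\qquad \theta_t=\frac{P_t}{1+P_t}.$$
The deviation from the joint minimizer of $H(x,\cdot,P_t)$ is multiplied by $-\theta_t$, so both properties hold.

The closed-loop coefficient $f_t=2+2l_t$ obeys $f_{t+1}=2(1-\theta_t)-\theta_tf_t$. Hence
$$|f_t|\le2,\qquad |f_{t+1}|\ge|f_t|-4/P_t,\qquad P_{t+1}\ge f_{t+1}^2P_t.$$
By induction, $|f_t|\ge2-0.04\sum_{j\ge0}3^{-j}=1.94$ and $P_t\ge100\cdot3^t$. No gain generated is stabilizing.

*The Algorithm in Terms of Q-Factors*

We write $|z|_S=(z'Sz)^{1/2}$ for $S\ge0$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the problem, the initial pair, and the integer $q$ of Section 3, but never on a time index.

We first make the stage cost positive definite by a standard dissipativity construction (cf. [GrG18]). Choose $\Lambda$ so that $A_0=A-\Lambda Q^{1/2}$ is stable, and let $X_0=\sum_{j\ge0}(A_0^j)'A_0^j$. Since $Ax+Bu=A_0x+(\Lambda Q^{1/2}x+Bu)$, Young's inequality gives a constant $c_0>0$ such that
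$$|Ax+Bu|_{X_0}^2\le|x|_{X_0}^2-\tfrac12|x|^2+c_0\,g(x,u).$$
Put $X=X_0/(2c_0)$, $d=n+p$, and $z=(x,u)\in\mathbb R^d$. Then the symmetric matrix $C$ defined by
$$z'Cz=g(x,u)+|x|_X^2-|Ax+Bu|_X^2\tag{2.3}$$
is positive definite.

Define the shifted Q-factor matrix $S_t$ by $z'S_tz=|x|_X^2+H(x,u,P_t)$, and set
$$W=[A\ \ B],\quad K_t=\begin{pmatrix}I\\L_t\end{pmatrix},\quad G_t=K_tW,\quad V_\ell=\begin{pmatrix}0\\E_\ell\end{pmatrix},\quad V=[V_1\ \cdots\ V_m].$$
Then
$$S_t=C+W'(P_t+X)W\ge C,\qquad P_{t+1}+X=K_{t+1}'S_tK_{t+1},\qquad M_{\ell,t}=V_\ell'S_tV_\ell.\tag{2.4}$$
Let $N_t=V_\ell M_{\ell,t}^{-1}V_\ell'$ if $t$ is a turn of agent $\ell$, and $N_t=0$ if $\ell_t=0$. The matrix $\Pi_t=I-N_tS_t$ is an orthogonal projection for the inner product defined by $S_t$, and
$$N_tS_tN_t=N_t,\qquad \Pi_t'S_t\Pi_t\le S_t,\qquad \Pi_tS_t^{-1}\Pi_t'=S_t^{-1}-N_t\ge0.\tag{2.5}$$
Equation (2.1) says that $K_{t+1}=\Pi_tK_t$. Therefore
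$$G_{t+1}=\Pi_tG_t,\qquad S_{t+1}=C+G_{t+1}'S_tG_{t+1}.\tag{2.6}$$

Choose $\epsilon>0$ so that $C+G_0'S_0G_0\le\lambda S_0$, where $\lambda=1+\epsilon$. This is possible because $S_0>0$, and $\epsilon$ need not be small. Define $Z_t$ and $Y_t$ by
$$Z_0=S_0,\qquad Z_{t+1}=G_{t+1}'Z_tG_{t+1},\qquad S_{t+1}-S_t=\epsilon Z_t-Y_t.\tag{2.7}$$
Thus $Z_t$ is the part of $S_t$ inherited from $S_0$. The next proposition shows that it bounds every increase of $S_t$.

**Proposition 2.1: (Basic Inequalities)** For every schedule, every $t\ge0$, and every $w\in\mathbb R^d$,
$$0\le Z_t\le S_t,\qquad 0\le Y_t\le\lambda S_t,\qquad S_{t+1}\le\lambda S_t,\tag{2.8}$$
$$|G_{t+1}'w|^2_{S_{t+1}^{-1}}\le|w|^2_{S_t^{-1}}-|w|^2_{N_t}.\tag{2.9}$$

**Proof:** The bounds on $Z_t$ follow by induction from Eq. (2.6). By Eqs. (2.5) and (2.6), we have $S_{t+1}\le C+G_t'S_tG_t$. For $t=0$ this gives $Y_0\ge0$. For $t\ge1$, subtract $S_t=C+G_t'S_{t-1}G_t$ and use induction to get
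$$S_{t+1}-S_t\le G_t'(S_t-S_{t-1})G_t\le\epsilon G_t'Z_{t-1}G_t=\epsilon Z_t.$$
Hence $Y_t\ge0$. The rest of Eq. (2.8) follows from $S_{t+1}+Y_t=S_t+\epsilon Z_t\le\lambda S_t$.

By Eq. (2.6), the matrix $S_t^{1/2}G_{t+1}S_{t+1}^{-1/2}$ has norm at most 1. So does its transpose, and hence $G_{t+1}S_{t+1}^{-1}G_{t+1}'\le S_t^{-1}$. Multiply on the left by $\Pi_t$ and on the right by $\Pi_t'$. Since $\Pi_tG_{t+1}=G_{t+1}$, Eq. (2.5) gives Eq. (2.9). **Q.E.D.**

The argument for $Y_t\ge0$ extends the monotonicity argument of [Ber20], Prop. 3.1. Related propagation of increments appears in the analysis of optimistic PI [CaR13] and in the Chandrasekhar recursions [MSK74]. Equation (2.9) is a version of the information form of the Riccati recursion.

Let $w_0^1,\ldots,w_0^d$ be the columns of $S_0^{1/2}$, and let $w^i_{t+1}=G_{t+1}'w^i_t$, so that $Z_t=\sum_iw_t^i(w_t^i)'$. Summing Eq. (2.9) over these vectors and over time, we obtain
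$$\sum_{t\ge0}\operatorname{tr}(N_tZ_t)\le d.\tag{2.10}$$

## 3. Convergence to the Optimal Policy

We first reduce convergence to a property of the control block of $Z_t$.

**Proposition 3.1: (Convergence Criterion)** Suppose that every agent has infinitely many turns, and that
$$\sum_{t\ge0}\operatorname{tr}(V'Z_tV)<\infty.\tag{3.1}$$
Then $P_t\to P^*$ and $L_t\to L^*$.

**Proof:** Put $b_t=\operatorname{tr}(V'Z_tV)$ and $\zeta_t=\sum_{j\le t}\operatorname{tr}Z_j$. Define $G^*$ like $G_t$, with $L^*$ in place of $L_t$. Its nonzero eigenvalues are those of $A+BL^*$, so it is stable. Since
$$G_{t+1}'CG_{t+1}\le S_{t+1}\le S_0+\epsilon\sum_{j\le t}Z_j,$$
we have $\|G_{t+1}-G^*\|^2\le c\zeta_t$. The first $n$ rows of $G_{t+1}-G^*$ vanish, and therefore
$$w^i_{t+1}=(G^*)'w^i_t+e^i_t,\qquad\text{where}\quad \sum_i|e^i_t|^2\le c\,\zeta_tb_t.$$
The norms of the powers of $G^*$ are summable, so Young's convolution inequality gives $\zeta_\tau\le c+c\sum_{t<\tau}b_t\zeta_t$ for all $\tau$. By the discrete Gronwall inequality, $\zeta_\tau\le c\prod_{t\ge0}(1+cb_t)<\infty$.

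Thus $\sum_tZ_t$ converges. The sequence $S_t-\epsilon\sum_{j<t}Z_j$ is nonincreasing and bounded below, so $S_t$ converges to some $\bar S\ge C$. Moreover, $S_{t+1}\le(1+\delta_t)S_t$, where the numbers $\delta_t=\epsilon\|C^{-1}\|\operatorname{tr}Z_t$ are summable.

The rest follows the usual reasoning for coordinate descent in a free order. Fix $x$ and let $z_t=K_tx$. Since $z_{t+1}=\Pi_tz_t$,
$$|z_{t+1}|^2_{S_{t+1}}\le(1+\delta_t)\big(|z_t|_{S_t}^2-|z_{t+1}-z_t|_{S_t}^2\big).$$
Hence $|z_t|_{S_t}$ converges, $z_t$ is bounded, and $z_{t+1}-z_t\to0$.

Let $z_{t_k}\to\bar z$ be a convergent subsequence, and let $\mathcal I=\{\ell\mid V_\ell'\bar S\bar z=0\}$. Suppose that some agent is outside $\mathcal I$, and let $s_k\ge t_k$ be the first turn of any such agent. Passing to a subsequence, we may assume that $\ell_{s_k}=\ell$ is constant and that $z_{s_k}\to\tilde z$.

The vectors $\tilde z$ and $\bar z$ have the same $\bar S$-norm, and differ only in the components of agents in $\mathcal I$. Since $\bar z$ uniquely minimizes this norm over those components, $\tilde z=\bar z$. Taking the limit in $V_\ell'S_{s_k}z_{s_k+1}=0$ now gives $\ell\in\mathcal I$, a contradiction.

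Every limit point of $z_t$ therefore equals $(x,\bar Lx)$, where $\bar Lx$ minimizes $|(x,u)|_{\bar S}$ over $u$. So $L_t\to\bar L$. By Eq. (2.4), $P_t$ converges to some $\bar P\ge0$ with $\bar P=T_{\bar L}\bar P=T\bar P$. It follows that $\bar P=P^*$ and $\bar L=L^*$. **Q.E.D.**

Equation (2.10) falls short of Eq. (3.1) in two ways. It measures an agent's block of $Z_t$ only at that agent's turns. It also measures the block relative to $M_{\ell,t}$, which could be driven to infinity by increases between turns. We overcome both difficulties under the following assumption, which the cyclic schedule satisfies with $q=m$.

**Assumption 3.1: (Bounded Waiting)** There is an integer $q$ such that every agent has a turn among any $q$ consecutive steps.

**Proposition 3.2: (Convergence from Any Initial Pair)** Let Assumptions 1.1 and 3.1 hold. For every $P_0\ge0$ and every $L_0$, the algorithm (2.1)–(2.2) satisfies $P_t\to P^*$ and $L_t\to L^*$. In particular, all but finitely many of the gains $L_t$ are stabilizing.

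**Proof:** Fix a horizon $\tau\ge3q$. No constant below depends on it. Define
$$v_h=\sum_{t=h}^{\tau}\operatorname{tr}(N_{t-h}Z_t),\quad h=0,\ldots,q-1,\qquad v=\sum_{h=0}^{q-1}v_h.$$
Thus $v_h$ measures $Z_t$ on the block of the agent whose turn came $h$ steps earlier. We will bound the variation of the matrices $M_{\ell,t}$ linearly in $v$. We will then bound each $v_h$ using only smaller lags and the square root of that variation. This gives a sublinear bound on $v$ in terms of itself.

We repeatedly use the following consequence of Eq. (2.8):
$$S_s\le\lambda^qS_r,\qquad S_r^{-1}\le\lambda^qS_s^{-1},\qquad\text{if } r\le s\le r+q.\tag{3.2}$$

*Step 1: Variation between turns.* For a turn $s$ of agent $\ell$, let $s^+\le s+q$ be the next turn of the same agent, and define
$$a_s=\sum_{t=s}^{s^+-1}\operatorname{tr}(N_sZ_t),\qquad \xi_s=\sum_{t=s}^{s^+-1}\operatorname{tr}\big(N_s(\epsilon Z_t+Y_t)\big).$$
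Both are nonnegative, and the sum of $a_s$ over all turns with $s^+\le\tau$ is at most $v$. By concavity of $\log\det$,
$$\log\det M_{\ell,s^+}-\log\det M_{\ell,s}\le\operatorname{tr}\big(N_s(S_{s^+}-S_s)\big)=2\epsilon a_s-\xi_s.$$
Sum this over the turns of each agent. The first turn occurs before time $q$, and $M_{\ell,t}\ge E_\ell'RE_\ell>0$ for all $t$. We obtain
$$\sum_{s:\ s^+\le\tau}\xi_s\le c(1+v),\qquad \log\det M_{\ell_s,s}\le c(1+v)\ \text{ for all turns }s\le\tau.\tag{3.3}$$

For a turn $s\ge2q$, let $\eta_s$ be the sum of $\xi_\sigma$ over the turns $\sigma\in[s-2q,s)$ of the same agent. Set $\eta_s=0$ if $\ell_s=0$. Each such $\sigma$ has $\sigma^+\le s$, and contributes to at most $2q$ of the numbers $\eta_s$. Hence
$$\sum_{s=2q}^{\tau}\eta_s\le c(1+v).\tag{3.4}$$

*Step 2: Comparison of nearby inner products.* Let $s\ge2q$ and $s-q\le r<s$. We claim that for every $w\in\mathbb R^d$ and every $y$ in the range of $N_s$,
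$$|w'S_r^{-1}S_sy|\le\Big(|w|_{N_s}+c\sqrt{\eta_s}\,|w|_{S_r^{-1}}\Big)|y|_{S_s}.\tag{3.5}$$
We may assume that $s$ is a turn of some agent $\ell$, since otherwise $y=0$. By Eq. (3.2), the left side is at most $\lambda^{q/2}|w|_{S_r^{-1}}|y|_{S_s}$. This proves the claim if $\eta_s\ge1/2$.

Suppose that $\eta_s<1/2$, and write
$$w'S_r^{-1}S_sy=w'y+w'S_r^{-1}(S_s-S_r)y.$$
Since $y$ is in the range of $V_\ell$, the Cauchy–Schwarz inequality gives $|w'y|\le|w|_{N_s}|y|_{S_s}$. For $r\le j<s$, each of the matrices $U=\epsilon Z_j$ and $U=Y_j$ satisfies $0\le U\le\lambda^qS_r$, and hence $US_r^{-1}U\le\lambda^qU$. By Eq. (2.7),
$$|(S_s-S_r)y|^2_{S_r^{-1}}\le c\sum_{j=r}^{s-1}y'(\epsilon Z_j+Y_j)y.\tag{3.6}$$

Agent $\ell$ has a turn in $[s-2q,s-q)$, so the intervals $[\sigma,\sigma^+)$ that enter $\eta_s$ cover $[r,s)$. The trace of a positive semidefinite matrix bounds its largest eigenvalue, so on each of these intervals
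$$\sum_{j=\sigma}^{\sigma^+-1}y'(\epsilon Z_j+Y_j)y\le\xi_\sigma|y|^2_{S_\sigma}.$$
This also gives $|y|^2_{S_{\sigma^+}}\ge(1-\xi_\sigma)|y|^2_{S_\sigma}$. Multiplying these inequalities up to time $s$, we find
$$|y|^2_{S_s}\ge(1-\eta_s)|y|^2_{S_\sigma}\ge\tfrac12|y|^2_{S_\sigma}.$$
The sum in Eq. (3.6) is therefore at most $2\eta_s|y|^2_{S_s}$, and Eq. (3.5) follows.

*Step 3: A lagged form of Eq. (2.9).* Fix $h\in\{0,\ldots,q-1\}$, a time $t\in[3q,\tau]$, and an index $i$. Put $r=t-h$ and $w=w_t^i$. Since $ww'\le Z_t\le\lambda^qS_r$, we have $|w|^2_{S_r^{-1}}\le\lambda^q$.

From $G_{t+1}=\Pi_t\cdots\Pi_{r+1}G_{r+1}$ and $\Pi_s'=I-S_sN_s$, we get
$$w^i_{t+1}=G_{r+1}'(w-e),\qquad e=\sum_{s=r+1}^{t}S_sy_s,$$
where $y_t,y_{t-1},\ldots,y_{r+1}$ are defined successively by
$$y_s=N_s\Big(w-\sum_{j=s+1}^{t}S_jy_j\Big).$$
Let
$$\beta=\Big(\sum_{s=r+1}^{t}|w|^2_{N_s}\Big)^{1/2}.$$
The key point is that $\beta$ involves only the lags $0,\ldots,h-1$. For $h=0$, both $e$ and $\beta$ are zero.

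By Eqs. (2.5) and (3.2), we have $N_s\le S_s^{-1}\le\lambda^qS_j^{-1}$ for $r<s<j\le t$. Hence
$$|y_s|_{S_s}=\Big|w-\sum_{j=s+1}^tS_jy_j\Big|_{N_s}\le\beta+\lambda^{q/2}\sum_{j=s+1}^t|y_j|_{S_j}.$$
Downward induction gives $|y_s|_{S_s}\le c\beta$, and consequently $|e|_{N_r}\le|e|_{S_r^{-1}}\le c\beta$. Applying Eq. (3.5) to each $y_s$ gives
$$|w'S_r^{-1}e|\le c\beta^2+c\beta\sum_{s=r+1}^t\sqrt{\eta_s}.$$

Now apply Eq. (2.9) at time $r$ to the vector $w-e$, and use $|w-e|_{N_r}^2\ge\frac12|w|_{N_r}^2-|e|_{N_r}^2$. The result is
$$\tfrac12|w^i_t|^2_{N_{t-h}}\le|w^i_t|^2_{S_{t-h}^{-1}}-|w^i_{t+1}|^2_{S_{t+1-h}^{-1}}+c\beta^2+c\beta\sum_{s=t-h+1}^t\sqrt{\eta_s}.\tag{3.7}$$

*Step 4: Induction on the lag.* Sum Eq. (3.7) over $i$ and over $t=3q,\ldots,\tau$. The first two terms on the right telescope to at most $d\lambda^q$. The sum of the terms $\beta^2$ is at most $\bar v_h=\sum_{j<h}v_j$. Each term of $v_h$ with $t<3q$ is at most $d\lambda^q$. The Cauchy–Schwarz inequality and Eq. (3.4) therefore give
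$$v_h\le c\Big(1+\bar v_h+\sqrt{\bar v_h\,(1+v)}\Big).$$
Since $\bar v_0=0$, induction on $h$ yields $v_h\le c(1+v)^{1-2^{-h}}$. Adding these bounds, we obtain
$$v\le c\,(1+v)^{1-2^{-(q-1)}}.$$
The exponent is less than 1 and $v$ is finite, so $v$ is bounded independently of $\tau$.

By Eq. (3.3), the determinants of the matrices $M_{\ell_s,s}$ are then bounded over all turns $s$. Their eigenvalues are bounded away from zero, so the matrices themselves are bounded. Thus $V_\ell V_\ell'\le cN_s$ at every turn $s$ of agent $\ell$, and
$$\sum_{t\ge q}\operatorname{tr}(V'Z_tV)\le c\sum_sa_s<\infty.$$
Proposition 3.1 completes the proof. **Q.E.D.**

*Rate of Convergence*

Let $\rho<1$ be the spectral radius of $F=A+BL^*$. Put
$$M^*=R+B'P^*B,\qquad \Gamma_\ell=I-E_\ell(E_\ell'M^*E_\ell)^{-1}E_\ell'M^*,$$
and let $\gamma$ be the spectral radius of the block Gauss–Seidel matrix $\Gamma_m\cdots\Gamma_1$. Its factors are $M^*$-orthogonal projections whose ranges have only 0 in common, so $\gamma<1$.

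**Proposition 3.3: (Geometric Convergence)** For the cyclic schedule and any initial pair,
$$\limsup_{k\to\infty}\|L_{mk}-L^*\|^{1/k}\le\max\{\rho^{2m},\gamma\},\qquad \limsup_{k\to\infty}\|P_{mk}-P^*\|^{1/k}\le\max\{\rho^{2m},\gamma^2\}.$$

**Proof:** Completing the square gives
$$T_LP-P^*=(A+BL)'(P-P^*)(A+BL)+(L-L^*)'M^*(L-L^*).$$
The step of agent $\ell$ is smooth near its fixed point $(P^*,L^*)$. By this identity and Eq. (2.1), its derivative there has the form
$$(\delta P,\delta L)\mapsto\big(F'\,\delta P\,F,\ \ \Gamma_\ell\,\delta L+\text{a term linear in }\delta P\big).$$
The derivative of a full cycle is thus block triangular, with spectral radius $\theta=\max\{\rho^{2m},\gamma\}<1$.

If an orbit converges to a fixed point at which the derivative has spectral radius $\theta<1$, then the upper limit of the $k$th root of its error is at most $\theta$ ([OrR70], Section 10.1). With Prop. 3.2, this bounds the rates of both errors by $\theta$. The second bound follows from
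$$P_{m(k+1)}-P^*=(F^m)'(P_{mk}-P^*)F^m+O\big(\|P_{mk}-P^*\|^2+\|L_{mk}-L^*\|^2\big),$$
since $\max\{\rho^{2m},\theta^2\}=\max\{\rho^{2m},\gamma^2\}$. **Q.E.D.**

## 4. Optimistic Policy Iteration and Random Agent Orders

The optimistic PI algorithm of [Ber20], Section 4, inserts evaluation steps $P\mapsto T_LP$ between cycles of the agents. The policy being evaluated may be unstable, in which case these steps can increase the cost estimate exponentially.

**Proposition 4.1: (Optimistic PI Convergence)** If the number of consecutive evaluation steps is bounded, then agent-by-agent optimistic PI converges to $(P^*,L^*)$ from every initial pair.

**Proof:** The evaluation steps are those with $\ell_t=0$. Assumption 3.1 holds, so Prop. 3.2 applies. **Q.E.D.**

When agents are selected at random, waiting times are unbounded. In this case Eq. (2.10) can be used directly, and it gives an explicit bound on the transient. Let $\kappa_\ell\in[1,\infty]$ be the least number such that $M_{\ell,t}\le\kappa_\ell M_{\ell,0}$ for all $t$.

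**Proposition 4.2: (Convergence with Random Orders)** Suppose that at every step, conditionally on the past, each agent is selected with probability at least $\pi>0$. Then from every initial pair, $(P_t,L_t)\to(P^*,L^*)$ with probability 1. Moreover, with $\epsilon$ as in Section 2,
$$\mathbb E\Big[\sum_{\ell=1}^m\log\kappa_\ell\Big]\le\frac{\epsilon d}{\pi}.$$

**Proof:** Let $a_{\ell,t}=\operatorname{tr}(M_{\ell,t}^{-1}V_\ell'Z_tV_\ell)$. This number is determined by $\ell_0,\ldots,\ell_{t-1}$, and equals $\operatorname{tr}(N_tZ_t)$ when $\ell_t=\ell$. Taking expectations in Eq. (2.10) gives
$$\mathbb E\Big[\sum_{t}\sum_\ell a_{\ell,t}\Big]\le d/\pi.$$
By Eqs. (2.7) and (2.8),
$$M_{\ell,t+1}\le M_{\ell,t}+\epsilon V_\ell'Z_tV_\ell\le(1+\epsilon a_{\ell,t})M_{\ell,t}.$$
Hence $\log\kappa_\ell\le\epsilon\sum_ta_{\ell,t}$, which proves the bound.

With probability 1, the matrices $M_{\ell,t}$ are therefore bounded and the numbers $a_{\ell,t}$ are summable, so Eq. (3.1) holds. Each agent also has infinitely many turns with probability 1, and Prop. 3.1 applies. **Q.E.D.**

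## 5. Conditions for Obtaining a Stabilizing Policy

We now drop Assumption 1.1. It turns out to be necessary for stabilization, although the costs converge to the correct values even without stabilizability.

**Proposition 5.1: (Role of Stabilizability and Detectability)** Let Assumption 3.1 hold.

(a) The algorithm generates a stabilizing gain from every initial pair if and only if Assumption 1.1 holds.

(b) If $(A,Q^{1/2})$ is detectable, then for every initial pair and every $x$, the sequence $x'P_tx$ converges to the optimal cost $J^*(x)\in[0,\infty]$.

**Proof:** (a) Sufficiency is Prop. 3.2, and stabilizability is clearly necessary. Start from $P_0=0$ and $L_0=0$. By induction in Eqs. (2.1)–(2.2), both $P_t$ and $L_t$ vanish on the unobservable subspace of $(A,Q^{1/2})$. On this invariant subspace $A+BL_t$ agrees with $A$. If detectability fails, no $L_t$ is stabilizing.

(b) Let $\mathcal X$ be the sum of the reachable subspace of $(A,B)$ and the stable subspace of $A$. It is invariant under $A$ and contains the range of $B$. The problem and the algorithm therefore restrict to $\mathcal X$, where Assumption 1.1 holds. Proposition 3.2 gives the result for $x\in\mathcal X$.

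Let $x\notin\mathcal X$. By Eq. (2.3), which uses only detectability, every $t$-stage trajectory from $x$ costs at least $c\sum_{j<t}|x_j|^2-|x|_X^2$. The image of the trajectory in $\mathbb R^n/\mathcal X$ does not depend on the controls. It is a nonzero orbit of a linear map whose eigenvalues all have modulus at least 1, so it does not tend to zero. The optimal $t$-stage cost thus tends to infinity, and it is a lower bound for both $J^*(x)$ and $x'P_tx$. **Q.E.D.**

## 6. Concluding Remarks

For linear-quadratic problems, agent-by-agent VI finds the optimal stabilizing controller under the same conditions as ordinary VI. No joint minimization is ever performed, and no stabilizability assumption is placed on any individual agent. The proof uses the fact that each revision is an orthogonal projection, and Example 2.1 shows that improvement alone would not be enough.

Two questions remain open. We have not settled deterministic schedules in which every agent has infinitely many turns but waiting times are unbounded. These include optimistic PI with arbitrarily long evaluation phases. Also, the constants in the proof of Prop. 3.2 grow very quickly with $q$, so the proof gives no practical bound on the number of steps before the gain becomes stabilizing.
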